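# LEAST SQUARES AFTER MODEL SELECTION: MINIMAX BIAS AND A SHARP THRESHOLD FOR ORTHOGONALIZED CONTROLS

Claude

*Autonomous unpublished manuscript*

Consistent selection of a control variable that is correlated with the regressor of interest is known to make the maximal scaled bias of least squares diverge. We drop consistency and ask how small this bias can be if each irrelevant control is retained with probability at most $\varepsilon$. For normal errors with known variance, and controls that are orthogonal once the regressor of interest is partialled out, we determine the minimax bias and root mean-squared error for any number of controls below the sample size. The remainder is bounded for fixed $\varepsilon$ and negligible whenever these quantities diverge. If the confounding is spread over many controls, they diverge for fixed $\varepsilon$ exactly when $\varepsilon<1/2$. The best minimal coverage probability of moderately widened intervals then tends to $\min(1,2\varepsilon)$. For the same designs and a known error density with finite Fisher information, we obtain the sharp constant and threshold under moment and leverage conditions. For well-conditioned correlated designs with dense confounding, normal errors, and small $\varepsilon$, we obtain the minimax order.

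## 1. INTRODUCTION

This paper concerns the bias that data-driven selection of control variables imparts to the least-squares estimator of a single regression coefficient. Our starting point is Proposition C.1 of Leeb and Pötscher (2005). It treats one regressor of interest, one control that is asymptotically correlated with it, and errors with finite Fisher information. It states that every *consistent* selection procedure makes the maximal scaled bias, and hence the maximal scaled mean-squared error, tend to infinity. In their normal example both quantities stay bounded for a test with a fixed critical value.

One might conclude that consistency is the dividing line. We show that it is one extreme case of a quantitative law that covers arbitrary selection procedures.

Say that a procedure has *level* $\varepsilon_j$ for the $j$th of $k$ controls if it retains that control with probability at most $\varepsilon_j$ whenever its coefficient is zero. Let $\rho_j$ be the correlation between the full-model estimators of that coefficient and of the coefficient of interest. Our results are as follows. The first four assume that the controls are orthogonal after the regressor of interest has been partialled out, which is no restriction if $k=1$.

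1. For normal errors, the minimax bias and root mean-squared error, measured in full-model standard deviations, are governed by $\Lambda=\sum_j|\rho_j|\,b(\varepsilon_j)$, where $b$ is an explicit function. They diverge if and only if $\Lambda$ does, and are then asymptotic to $\Lambda$.
2. The function $b$ is positive exactly on $(0,1/2)$. Hence, for normal errors and $\|\rho\|_1\to\infty$, any fixed advantage over a coin toss in discarding irrelevant controls forces a bias of order at least $\|\rho\|_1$. This can be of order $\sqrt k$. At level $1/2$ an explicit procedure has bounded risk.
3. In the same situation, the best minimal coverage probability of an interval centered at the estimator tends to $\min(1,2\varepsilon)$. This holds whenever its half-width, in the same units, diverges more slowly than $\|\rho\|_1$.
4. Under a Noether condition the lower bound extends, with a different constant, to all error densities with finite Fisher information. This extension contains Proposition C.1. Under further moment and leverage conditions the constant is sharp, and the threshold is strictly below $1/2$ for every known nonnormal density.
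5. For normal errors and well-conditioned correlated designs with dense confounding, the minimax order is $\sqrt{k\log(1/\varepsilon)}$ for all sufficiently small $\varepsilon$.

Proposition C.1 is a variant of a result on predictive risk by Yang (2005). Leeb and Pötscher (2008) prove divergence for all sparse estimators and all unbounded losses, and refer back to Proposition C.1 for a coefficient that is not itself subject to selection. These results assume that the probability of retaining an irrelevant variable tends to zero. A logarithmic price for a small error probability is familiar from two-model comparisons and constrained risk inequalities (Brown and Low, 1996; Yang, 2007; Duchi and Ruan, 2021), and we claim no novelty for that rate when $k=1$. Coverage after selection is studied by Kabaila (1995), Kabaila and Leeb (2006), and Pötscher (2009).

With many controls, the closest work known to us analyzes particular procedures. Danilov and Magnus (2004) study how the consequences of pretesting grow with the number of auxiliary regressors. Wüthrich and Zhu (2023) give lower bounds for the bias of the post double Lasso and the debiased Lasso. Song and Cheng (2018) allow arbitrary procedures, but relate false discoveries to the risk for a whole sparse vector. We are not aware of an earlier determination of the minimax bias over all selection procedures of given level, or of the threshold and coverage limit in points 2 and 3.

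Section 2 treats normal errors and Section 3 general errors. Section 4 collects remarks, and Section 5 summarizes. Proofs are in the Appendixes.

## 2. SELECTION AMONG MANY CONTROLS

Let

$$y=\alpha x+W\beta+e, \tag{1}$$

where $X=(x,W)$ is a nonstochastic $n\times(k+1)$ matrix of full column rank. The errors $e_i$ are independent and identically distributed with mean zero and known variance, normalized to one.[1] The parameter $\theta=(\alpha,\beta')'$ ranges over $\mathbb R^{k+1}$. In asymptotic statements, $k$ and $X$ may depend on $n$. The standard normal distribution function and density are $\Phi$ and $\phi$.

Let $\hat\alpha,\hat\beta$ be the least-squares estimators in (1), and let $s$ be the standard deviation of $\hat\alpha$. Put

$$Z_j=\hat\beta_j/\operatorname{sd}(\hat\beta_j)=u_j'y,\qquad \gamma_j=E_\theta Z_j,\qquad \rho_j=\operatorname{corr}(\hat\alpha,Z_j).$$

Each $u_j$ is a unit vector in the column space of $X$, and $\gamma_j=0$ if and only if $\beta_j=0$. Let $R$ be the correlation matrix of $Z=(Z_1,\dots,Z_k)'$. Full rank gives $\rho_D'R_{DD}^{-1}\rho_D<1$ for every $D\subseteq\{1,\dots,k\}$.

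A *selection procedure* is any measurable, possibly randomized, choice of a set $\hat D$ of controls to discard. Write $d_j=\mathbf 1(j\in\hat D)$, and let $\tilde\alpha$ be the least-squares estimator of $\alpha$ in the selected model. The formula for restricted least squares gives

$$\frac{\tilde\alpha-\alpha}{s}=\frac{\hat\alpha-\alpha}{s}-\Delta,\qquad \Delta=\rho_{\hat D}'R_{\hat D\hat D}^{-1}Z_{\hat D}, \tag{2}$$

with $\Delta=0$ if $\hat D$ is empty. The procedure has *level* $\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)\in(0,1]^k$ if

$$P_\theta(d_j=0)\le\varepsilon_j\quad\text{for all }j\text{ and all }\theta\text{ with }\beta_j=0. \tag{3}$$

A scalar $\varepsilon$ denotes a common level. With infima over all procedures satisfying (3), define

$$B(\varepsilon)=\inf_{\hat D}\sup_\theta\frac{|E_\theta\tilde\alpha-\alpha|}{s},\qquad M(\varepsilon)=\inf_{\hat D}\sup_\theta\frac{\{E_\theta(\tilde\alpha-\alpha)^2\}^{1/2}}{s}.$$

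Our sharp results use the condition

$$R=I_k. \tag{O}$$

It says that the residuals from regressing the controls on $x$ are mutually orthogonal, a setting also considered by Danilov and Magnus (2004). The controls may still be strongly correlated with $x$. Under (O),

$$\Delta=\sum_j\rho_jZ_jd_j,\qquad \|\rho\|_2<1,\qquad \|\rho\|_1<\sqrt k.$$

### 2.1. The Minimax Bias

Put $t(\varepsilon)=\Phi^{-1}(1-\min(\varepsilon,1/2))$, and define

$$m(\mu,t)=\mu\Phi(t-\mu)-\phi(t-\mu),\qquad b(\varepsilon)=\sup_{\mu\in\mathbb R}m(\mu,t(\varepsilon)).$$

Thus $m(\mu,t)=E[U\mathbf 1(U\le t)]$ for $U\sim N(\mu,1)$. Lemma A.1 shows that $b$ vanishes on $[1/2,1]$, is positive on $(0,1/2)$, and satisfies $b(\varepsilon)\sim\sqrt{2\log(1/\varepsilon)}$ as $\varepsilon\to0$.

**THEOREM 1.** *Assume normal errors and (O). Let $\varepsilon\in(0,1]^k$ and $\Lambda=\sum_j|\rho_j|\,b(\varepsilon_j)$. Then*

$$\Lambda\le B(\varepsilon)\le M(\varepsilon)\le\Lambda+12\Big(1+\sum_j\rho_j^2\log(1/\varepsilon_j)\Big)^{1/2}. \tag{4}$$

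*Moreover, for each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that*

$$M(\varepsilon)\le(1+\delta)\Lambda+C_\delta. \tag{5}$$

*Both upper bounds are achieved by nonrandomized procedures.*

For a fixed common level, the remainder in (4) is bounded uniformly in $n$, $k$, and the design.

**COROLLARY 2.** *Assume normal errors and (O) along a sequence of designs and levels.*

1. *The sequences $B$, $M$, and $\Lambda$ are either all bounded or all unbounded. If one of them tends to infinity, then $B\sim M\sim\Lambda$.*
2. *If $\|\rho\|_1\to\infty$ and the common level $\varepsilon$ is fixed, then $B$ and $M$ diverge for $\varepsilon<1/2$ and are bounded for $\varepsilon\ge1/2$.*
3. *Suppose that $\|\rho\|_1\to\infty$ and that the common level satisfies*
$$(1/2-\varepsilon)\sqrt{4\pi\log\|\rho\|_1}\to c\in(0,\infty).$$
*Then $B$ and $M$ diverge if $c>1$ and are bounded if $c<1$.*

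For example, take $k=100$ and $\rho_j=0.07$. Since $b(0.05)\approx0.45$, every procedure of level $0.05$ is biased by more than three standard deviations at some parameter value. Under (O), all-subsets AIC has level $2\Phi(-\sqrt2)\approx0.157$, and $b(0.157)\approx0.12$. Thus, when $\|\rho\|_1\to\infty$, no procedure that discards irrelevant controls as reliably as AIC has bounded bias.

The value $1/2$ has a simple explanation. Suppose that all $\rho_j$ and $\gamma_j$ are positive. Discarding a control with $Z_j<0$ lowers $\Delta$, and such values occur half of the time when $\beta_j=0$. To discard irrelevant controls more often, a procedure must also discard some with $Z_j>0$. At a suitable $\gamma_j$ these positive values outweigh all the negative ones, and their contributions add up over $j$.

The procedure that achieves (4) visits the controls one at a time. It applies a nearly one-sided test to each, and orients the test so as to counteract the part of $\Delta$ accumulated so far.[2]

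### 2.2. Can a Wider Interval Restore Coverage?

A large bias might be caused by rare events. The next result shows that a fixed share of the distribution escapes to infinity, and identifies the smallest possible share.

**THEOREM 3.** *Assume normal errors and (O), and fix a common level $\varepsilon\in(0,1)$. If $h\to\infty$ and $h/\|\rho\|_1\to0$, then*

$$\sup_{\hat D}\inf_\theta P_\theta(|\tilde\alpha-\alpha|\le hs)\longrightarrow\min(1,2\varepsilon),$$

*where the supremum is over procedures of level $\varepsilon$.*

The usual interval computed in the selected model has half-width at most a fixed multiple of $s$. If $\|\rho\|_1\to\infty$, its minimal coverage after any selection at level $0.05$ is therefore asymptotically at most $0.10$, whatever its fixed nominal coverage.

### 2.3. Correlated Controls

For a general design, put $a=R^{-1}\rho$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $R$.

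**THEOREM 4.** *Assume normal errors and a common level $\varepsilon\le1/2$, and put $t=t(\varepsilon)$. For every design and every $\mu>0$,*

$$B(\varepsilon)\ge\|a\|_1m(\mu,t)-\frac{\kappa-1}{2}\|a\|_2\{k(1+\mu^2)\Phi(\mu-t)\}^{1/2}, \tag{6}$$

*and $M(\varepsilon)\le1+\sqrt{\kappa k}\,\Phi^{-1}(1-\varepsilon/2)$. If in addition $\|a\|_1\ge\delta\sqrt k$ for a fixed $\delta>0$, then:*

1. *If $\kappa\le\kappa_0$, there are $\varepsilon_0,c,C>0$, depending only on $\delta$ and $\kappa_0$, such that for all $\varepsilon\le\varepsilon_0$,*
$$c\sqrt{k\log(1/\varepsilon)}\le B(\varepsilon)\le M(\varepsilon)\le C\sqrt{k\log(1/\varepsilon)}.$$
2. *If $\kappa\to1$, then $\liminf B(\varepsilon)/\|a\|_1\ge b(\varepsilon)>0$ for each fixed $\varepsilon<1/2$.*

The condition $\|a\|_1\ge\delta\sqrt k$ is what we mean by dense confounding.

## 3. NONNORMAL ERRORS

Now let the errors have a fixed, known, absolutely continuous density $f$ with Fisher information $J=\int(f'/f)^2f<\infty$. Put $r=J^{-1/2}$. Then $r\le1$, with equality only for the normal density. If $r<1$, a selection procedure can use statistics that are more informative than the $Z_j$, although (2) still determines the effect of its choice.

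Let $Q_{\mu,r}$ be the normal law of a pair $(U,T)$ with

$$EU=ET=\mu,\qquad\operatorname{Var}U=1,\qquad\operatorname{Var}T=\operatorname{Cov}(U,T)=r^2,$$

and write $E_{\mu,r}$ for its expectation. Here $U$ represents least squares and $T$ an efficient estimator. Let $\Psi_\varepsilon$ be the set of measurable $\psi:\mathbb R^2\to[0,1]$ with $E_{0,r}\psi(U,T)\ge1-\varepsilon$. Define

$$b_r(\varepsilon)=\inf_{\psi\in\Psi_\varepsilon}\sup_{\mu\in\mathbb R}E_{\mu,r}[U\psi(U,T)],\qquad\varepsilon^*(r)=\inf\{\varepsilon:b_r(\varepsilon)=0\}. \tag{7}$$

Lemma C.1 shows that $b_1=b$, that $b_r$ is continuous on $(0,1)$, and that

$$b_r(\varepsilon)\sim r\sqrt{2\log(1/\varepsilon)}\quad(\varepsilon\to0),\qquad0<\varepsilon^*(r)\le\frac14+\frac{\arcsin r}{2\pi}. \tag{8}$$

Let $H=X(X'X)^{-1}X'$, and let $\eta=\max_iH_{ii}$ be the maximal leverage. Note that $u_{ji}^2\le\eta$ for all $i,j$.

**THEOREM 5.** *Assume (O) and $J<\infty$, and fix a common level $\varepsilon\in(0,1)$.*

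1. *If $\max_{i,j}|u_{ji}|\to0$, then, with no further restriction on $k$,*
$$B(\varepsilon)\ge\|\rho\|_1\{b_r(\varepsilon)-o(1)\}.$$
*This remains true if (3) is required only where $X\theta\in\operatorname{span}(u_1,\dots,u_k)$.*
2. *If $E|e_1|^3<\infty$ and $k^2\eta\to0$, then for every $\varepsilon'\in(0,\varepsilon)$,*
$$M(\varepsilon)\le\|\rho\|_1b_r(\varepsilon')+O(1).$$

*If the conditions of part 2 hold and $\|\rho\|_1\to\infty$, then $B(\varepsilon)/\|\rho\|_1$ and $M(\varepsilon)/\|\rho\|_1$ converge to $b_r(\varepsilon)$. In that case $B$ and $M$ diverge for $\varepsilon<\varepsilon^*(r)$ and are bounded for $\varepsilon>\varepsilon^*(r)$.*

To recover Proposition C.1 of Leeb and Pötscher (2005), take $k=1$. In their setting $\eta\to0$, $\sqrt n\,s$ has a positive limit, and $\rho_1\to\rho_\infty\ne0$. Part 1 requires (3) only at $\theta=0$, where a consistent procedure eventually satisfies it for every $\varepsilon>0$. The lower limit of its maximal bias, in units of $s$, is therefore at least $|\rho_\infty|b_r(\varepsilon)$ for every $\varepsilon$. By (8), it is infinite.

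## 4. REMARKS

**Remark 4.1.** Assume normal errors and (O), and fix $\varepsilon\in(1/2,1)$. Change signs so that $\rho_j\ge0$, and choose $L$ with $\Phi(-L)=\varepsilon-1/2$. Let $\omega_j$ be the sign of $\sum_{l<j}\rho_lZ_ld_l$, with the sign of zero taken as $1$. Discard control $j$ if and only if $-L\le\omega_jZ_j\le0$.

This rule has level $\varepsilon$ because $\omega_j$ is independent of $Z_j$. Each increment points toward zero and has size at most $L\max_j\rho_j$, so $|\Delta|\le L\max_j\rho_j$ for every sample. If $\max_j\rho_j\to0$, then $\tilde\alpha$ is asymptotically equivalent to $\hat\alpha$, uniformly in $\theta$. We do not claim that such a rule improves on the full-model estimator.

**Remark 4.2.** For normal errors, the threshold for $M$ is also $1/2$ when the controls themselves are orthogonal, as group dummies are. Normalize so that $W'W=I_k$ and $x=Wg+v$, with $W'v=0$, $\|v\|_2=1$, and $g_j\ge0$. Suppose that $\|g\|_2\le C$ and $\|g\|_1\to\infty$. Then $s=1$, $\hat\beta=W'y-g\hat\alpha$, and

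$$\tilde\alpha-\hat\alpha=\frac{\sum_jg_j\hat\beta_jd_j}{1+\sum_jg_j^2d_j}.$$

For $\varepsilon<1/2$, Lemma A.2 and $\hat\beta_j=(1+g_j^2)^{1/2}Z_j$ give $M(\varepsilon)\ge\|g\|_1b(\varepsilon)/(1+C^2)-1\to\infty$.

For $\varepsilon>1/2$, choose $L$ and $\delta>0$ with $\Phi(-L)+\delta\le\varepsilon-1/2$. Apply the rule of Remark 4.1, with $(g_j,\hat\beta_j)$ in place of $(\rho_j,Z_j)$, to the controls with $g_j\le\delta$. Given $\hat\alpha$, the $\hat\beta_j$ are independent $N(\beta_j-g_j(\hat\alpha-\alpha),1)$ variables. An irrelevant control of this kind is thus discarded with probability at least $1/2-\Phi(-L)-\delta$. Use two-sided level-$\varepsilon$ tests for the at most $C^2/\delta^2$ remaining controls. Then $|\tilde\alpha-\hat\alpha|$, and hence $M(\varepsilon)$, is bounded.

**Remark 4.3.** Part 1 of Theorem 4 fails without a restriction on $\kappa$. Fix $k>2/\varepsilon$. Let $R$ have equal negative off-diagonal entries and smallest eigenvalue $\lambda\to0$, and put $\rho_j=\sqrt{\lambda/(4k)}$. Then $\rho'R^{-1}\rho=1/4$, so such designs exist, and $\|a\|_1\to\infty$.

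Retain one control chosen at random, and test each of the others two-sidedly at level $\varepsilon/2$. This procedure has level $\varepsilon$. The proper principal submatrices of $R$ have bounded inverses, so $\Delta\to0$ uniformly and $M(\varepsilon)$ stays bounded.

## 5. CONCLUSION

For normal errors and designs satisfying (O), selection must produce diverging bias exactly when $\sum_j|\rho_j|b(\varepsilon_j)$ diverges. Consistent selection achieves this through the levels. With many confounded controls it happens through the weights, at every fixed level below one half.

We have not determined sharp constants for general correlated designs, or whether $M$ is bounded at $\varepsilon=\varepsilon^*(r)$ for nonnormal errors. Our suprema range over all coefficient vectors, so the results do not conflict with guarantees obtained under sparsity, such as those of Belloni, Chernozhukov, and Hansen (2014).

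## NOTES

1. The lower bounds apply a fortiori if the variance or the error density is unknown. The procedures in the upper bounds use this knowledge.

2. Steering each decision against the current imbalance is the idea behind Efron's (1971) biased coin design. Splitting a test's level between its tails by means of independent statistics is used by Hoff and Yu (2019) to shorten confidence intervals. Our bound on the running sum uses a recursion of the type introduced by Lindley (1952).

## APPENDIX A: THE MINIMAX BIAS UNDER NORMAL ERRORS

Replacing a control by its negative leaves the problem unchanged. Whenever (O) is assumed, we therefore take all $\rho_j\ge0$.

**LEMMA A.1.** *The supremum defining $b$ may be restricted to $\mu>0$. It is zero for $\varepsilon\ge1/2$, and it is positive and attained for $\varepsilon<1/2$. As $\varepsilon\to0$,*

$$b(\varepsilon)\sim\Phi^{-1}(1-\varepsilon/2)\sim\sqrt{2\log(1/\varepsilon)}.$$

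*As $\varepsilon\uparrow1/2$, $b(\varepsilon)$ has the exact order $t^4\exp(-1/(2t^2))$, where $t=t(\varepsilon)$.*

**Proof.** For $\mu\le0$ we have $m(\mu,t)\le E[U\mathbf 1(|U|\le t)]\le0$. Also $m(\mu,0)\le0$ for all $\mu$, and $m(\mu,t)\to0$ as $\mu\to\infty$. This justifies the restriction to $\mu>0$ and settles the case $\varepsilon\ge1/2$.

Let $t>0$ and $z=\mu-t$. Then $\partial m/\partial\mu=\Phi(-z)-t\phi(z)$. Mills' ratio $\Phi(-z)/\phi(z)$ decreases strictly from infinity to zero. Hence $m$ increases until that ratio equals $t$, and then decreases strictly to zero. At the maximizer,

$$b(\varepsilon)=\phi(z)(t^2+tz-1)>0.$$

As $t\downarrow0$, we have $z\to\infty$ and $t=z^{-1}-z^{-3}+3z^{-5}+O(z^{-7})$. Thus $t^2+tz-1\sim t^4$ and $z^2=t^{-2}-2+o(1)$, which gives the stated order. As $t\to\infty$, we have $t\ge b(\varepsilon)\ge m(t-\sqrt t,t)\sim t$. ■

The next lemma is a form of the generalized Neyman–Pearson argument. It does not require (O).

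**LEMMA A.2.** *Assume normal errors and (3). Let $\theta$ satisfy $\gamma_j=\mu>0$, and let $t\ge0$. Put*

$$q(z)=t\exp(\mu(t-z)),\qquad \ell(z)=\min(z,q(z)),\qquad\lambda=t\exp(\mu t-\mu^2/2).$$

*Then, for every event $G$,*

$$E_\theta[\mathbf 1_GZ_jd_j]\ge E_\theta[\mathbf 1_G\ell(Z_j)]-\lambda\varepsilon_j,\qquad E_\theta\ell(Z_j)=m(\mu,t)+\lambda\Phi(-t). \tag{A.1}$$

*In particular, $E_\theta[Z_jd_j]\ge m(\mu,t(\varepsilon_j))$. If $\varepsilon_j\le1/2$, then also $P_\theta(d_j=0)\le\Phi(\mu-t(\varepsilon_j))$.*

**Proof.** Define $\theta^j$ by $X\theta^j=X\theta-\mu u_j$. Under $\theta^j$, the coefficient of control $j$ is zero and $Z_j$ is standard normal. Moreover,

$$dP_{\theta^j}/dP_\theta=\exp(-\mu Z_j+\mu^2/2),\qquad\text{so}\qquad q(Z_j)=\lambda\,dP_{\theta^j}/dP_\theta.$$

For $d\in\{0,1\}$ we have $zd\ge\ell(z)-q(z)(1-d)$. By (3), $E_\theta[q(Z_j)(1-d_j)]\le\lambda\varepsilon_j$. Since $q\ge0$, the inequality in (A.1) follows. The identity follows because $\ell(z)=z$ for $z\le t$ and $\ell(z)=q(z)$ for $z>t$.

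Now take $t=t(\varepsilon_j)$ and let $G$ be the whole sample space. Either $\Phi(-t)=\varepsilon_j$ or $\lambda=0$, which gives the second assertion. The last assertion is the Neyman–Pearson lemma for $P_{\theta^j}$ against $P_\theta$. ■

**Proof of Theorem 1.** *Lower bound.* By (2) and Lemma A.2, at any $\theta$ with all $\gamma_j>0$,

$$|E_\theta\tilde\alpha-\alpha|/s\ge E_\theta\Delta\ge\sum_j\rho_jm(\gamma_j,t(\varepsilon_j)).$$

Taking the supremum over each $\gamma_j$ gives $B\ge\Lambda$. Clearly $B\le M$.

*The procedure.* First suppose that all $\varepsilon_j\le1/2$. Define

$$p_j=\frac{\rho_j^2+1/k}{2},\qquad\nu_j=\frac{\varepsilon_jp_j}{2},\qquad V^2=2+2\sum_j\rho_j^2\log(1/\varepsilon_j),$$

$$t_j=\Phi^{-1}(1-\varepsilon_j+\nu_j),\qquad c_j=\Phi^{-1}(1-\varepsilon_j/2),\qquad L_j=\Phi^{-1}(1-\nu_j).$$

Then $\sum_jp_j\le1$ and $0\le t(\varepsilon_j)\le t_j\le c_j\le L_j$. The bound $\Phi(-z)\le\exp(-z^2/2)/2$, valid for $z\ge0$, gives

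$$c_j^2\le2\log(1/\varepsilon_j),\qquad\rho_j^2L_j^2\le2\rho_j^2\log(1/\varepsilon_j)+4p_j\log(1/p_j)\le V^2. \tag{A.2}$$

Start with $S_0=0$. Put $\omega_j=1$ if $S_{j-1}\ge0$ and $\omega_j=-1$ otherwise, and set

$$U_j=\omega_jZ_j,\qquad d_j=\mathbf 1(-L_j\le U_j\le t_j),\qquad S_j=S_{j-1}+\rho_jZ_jd_j.$$

Thus $\Delta=S_k$. Given $\mathcal F_{j-1}=\sigma(Z_1,\dots,Z_{j-1})$, the variable $U_j$ is $N(\mu_j,1)$ with $\mu_j=\omega_j\gamma_j$. If $\gamma_j=0$, then $P(d_j=1)=\Phi(t_j)-\Phi(-L_j)=1-\varepsilon_j$. So (3) holds.

*The running sum.* Put $\xi_j=\rho_jU_jd_j$. Then $\omega_jS_j=|S_{j-1}|+\xi_j$, and $\xi_j\ge-V$ by (A.2). Hence $|S_j|\le\max(|S_{j-1}|+\xi_j,V)$. By induction,

$$|S_k|\le V+\max_{0\le l\le k}\sum_{j=l+1}^k\xi_j. \tag{A.3}$$

Define $\zeta_j=\xi_j$ if $\mu_j\ge0$, and $\zeta_j=\rho_jU_j\mathbf 1(|U_j|\le t_j)$ if $\mu_j<0$. In both cases $\xi_j\le\zeta_j$ and

$$E[\zeta_j^2\mid\mathcal F_{j-1}]\le\rho_j^2(c_j^2+1). \tag{A.4}$$

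If $\mu_j<0$, the conditional mean of $\zeta_j$ is nonpositive. If $\mu_j\ge0$, compare the interval $[-L_j,t_j]$ with $(-\infty,t(\varepsilon_j)]$ to obtain

$$E[U_jd_j\mid\mathcal F_{j-1}]\le b(\varepsilon_j)+\phi(0)c_j(t_j-t(\varepsilon_j))+\phi(L_j).$$

For $z\ge0$ we have $z\Phi(-z)\le\phi(z)\le(z+1)\Phi(-z)$. Therefore

$$\nu_j\ge(t_j-t(\varepsilon_j))\phi(c_j)\ge(t_j-t(\varepsilon_j))c_j\varepsilon_j/2,$$

so $c_j(t_j-t(\varepsilon_j))\le p_j$. Also $\phi(L_j)\le(L_j+1)p_j/4$. In either case, then,

$$E[\zeta_j\mid\mathcal F_{j-1}]\le\rho_jb(\varepsilon_j)+(V+3)p_j/4. \tag{A.5}$$

Let $Y_l=\sum_{j\le l}(\zeta_j-E[\zeta_j\mid\mathcal F_{j-1}])$. This is a martingale, and $EY_k^2\le V^2$ by (A.2) and (A.4). The right side of (A.5) is nonnegative, so (A.3) gives

$$|S_k|\le V+\Lambda+(V+3)/4+|Y_k|+\max_l|Y_l|.$$

By Doob's $L^2$ inequality and (2),

$$M(\varepsilon)\le1+V+\Lambda+(V+3)/4+3V\le\Lambda+6V.$$

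For general levels, replace $\varepsilon_j$ by $\min(\varepsilon_j,1/2)$. This leaves $\Lambda$ unchanged, and the resulting $V^2$ is at most $4(1+\sum_j\rho_j^2\log(1/\varepsilon_j))$ in terms of the original levels. This proves (4).

*Proof of (5).* By Lemma A.1, choose $\varepsilon_0\in(0,1/2)$ such that $\Phi^{-1}(1-\varepsilon/2)\le(1+\delta)b(\varepsilon)$ for $\varepsilon<\varepsilon_0$. If $\varepsilon_j<\varepsilon_0$, discard control $j$ if and only if $|Z_j|\le c_j$. Its contribution to $|\Delta|$ is at most $(1+\delta)\rho_jb(\varepsilon_j)$. Apply the sequential procedure to the remaining controls alone. This gives (5) with $C_\delta=12(1+\log(1/\varepsilon_0))^{1/2}$. ■

**Proof of Corollary 2.** Parts 1 and 2 follow from (4), (5), and Lemma A.1. In part 3, $t(\varepsilon)\sim\sqrt{2\pi}(1/2-\varepsilon)$. Lemma A.1 then gives $\log\Lambda=(1-c^{-2}+o(1))\log\|\rho\|_1$, and part 1 applies. ■

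## APPENDIX B: COVERAGE PROBABILITIES AND CORRELATED DESIGNS

**Proof of Theorem 3.** For the upper bound we may assume $\varepsilon<1/2$. Fix $p\in(2\varepsilon,1]$ and put $t=t(\varepsilon/p)$. Choose $\mu>0$ with $m(\mu,t)=b(\varepsilon/p)>0$. Fix $\theta$ with all $\gamma_j=\mu$, and let $G=\{|\tilde\alpha-\alpha|\le hs\}$.

In the notation of Lemma A.2, the variables $\ell(Z_j)$ are independent. Their common mean is $b(\varepsilon/p)+\lambda\varepsilon/p>0$, and their common variance $v^2$ is finite and depends only on $\varepsilon/p$. Hence $\sum_j\rho_j\ell(Z_j)$ has variance at most $v^2$. If $P_\theta(G)\ge p$, then (A.1) and the Cauchy–Schwarz inequality give

$$E_\theta[\mathbf 1_G\Delta]\ge p\|\rho\|_1\Big(b(\varepsilon/p)+\frac{\lambda\varepsilon}{p}\Big)-v-\lambda\varepsilon\|\rho\|_1=p\,b(\varepsilon/p)\|\rho\|_1-v.$$

By (2), the left side is at most $h+1$. Since $h=o(\|\rho\|_1)$, this is impossible for large $n$, uniformly over procedures. Letting $p\downarrow2\varepsilon$ proves the upper bound.

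For the lower bound, randomize independently of the data. With probability $\min(1,2\varepsilon)$ use the level-$1/2$ procedure of Theorem 1, and otherwise discard every control. The level is at most $\varepsilon$. By (4) and Markov's inequality, the coverage is at least $\min(1,2\varepsilon)(1-C/h^2)$ for all $\theta$, with an absolute constant $C$. ■

**Proof of Theorem 4.** Change signs so that all $a_j\ge0$, and take all $\gamma_j=\mu$. Let $F$ be the complement of $\hat D$. Since $\rho=Ra$,

$$\Delta=\sum_ja_jZ_jd_j+a_F'R_{F\hat D}R_{\hat D\hat D}^{-1}Z_{\hat D}.$$

By Lemma A.2, the first term has expectation at least $\|a\|_1m(\mu,t)$.

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $R$. The matrix $R_{F\hat D}$ is a submatrix of $R-\tfrac12(\lambda_++\lambda_-)I_k$, so its operator norm is at most $(\lambda_+-\lambda_-)/2$. The second term is therefore bounded in absolute value by $\tfrac12(\kappa-1)\|a_F\|_2\|Z\|_2$. Lemma A.2 gives $E\|a_F\|_2^2\le\|a\|_2^2\Phi(\mu-t)$, and $E\|Z\|_2^2=k(1+\mu^2)$. The Cauchy–Schwarz inequality proves (6).

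For the upper bound, discard control $j$ if and only if $|Z_j|\le\Phi^{-1}(1-\varepsilon/2)$. Since $\lambda_+\ge1$, we have $\lambda_-\ge1/\kappa$. Hence

$$\Delta^2\le(\rho_{\hat D}'R_{\hat D\hat D}^{-1}\rho_{\hat D})(Z_{\hat D}'R_{\hat D\hat D}^{-1}Z_{\hat D})\le\kappa k\{\Phi^{-1}(1-\varepsilon/2)\}^2.$$

Finally, $\|a\|_2^2\le\kappa\,a'Ra\le\kappa$. For part 1, take $\mu=t/2$. As $t\to\infty$, we have $m(t/2,t)\sim t/2$ and $(1+t^2/4)\Phi(-t/2)\to0$. For part 2, take the maximizer of $m(\cdot,t)$. ■

## APPENDIX C: ERRORS WITH FINITE FISHER INFORMATION

Write $\chi_0=-f'/f$. Integration by parts gives $E\chi_0(e_1)=0$ and $E[e_1\chi_0(e_1)]=1$. By the Cauchy–Schwarz inequality $J\ge1$, and equality forces $f'(z)=-zf(z)$ almost everywhere, that is, normality.

Under $Q_{\mu,r}$, the variable $U-T$ is centered and independent of $T$, and

$$dQ_{\mu,r}/dQ_{0,r}=\exp\{\mu T/r^2-\mu^2/(2r^2)\}. \tag{C.1}$$

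We write $U^-=\max(-U,0)$.

**LEMMA C.1.** *On $(0,1)$, the function $b_r$ is nonnegative, nonincreasing, and continuous. It satisfies (8), and $b_1=b$. The infimum defining $b_r$ is attained, and*

$$b_r(\varepsilon)=\sup_\Pi\min_{\psi\in\Psi_\varepsilon}\int E_{\mu,r}[U\psi]\,\Pi(d\mu), \tag{C.2}$$

*where $\Pi$ ranges over finitely supported probability measures.*

**Proof.** Since $E_{\mu,r}[U\psi]\ge-E_{\mu,r}U^-\to0$ as $\mu\to\infty$, we have $b_r\ge0$. The choice $\psi=\mathbf 1(T\le rt(\varepsilon))$ gives $b_r\le rb$. For $r=1$, the argument of Lemma A.2 gives the reverse inequality. Monotonicity is clear. Mixing functions $\psi$ shows that $b_r$ is convex, and hence continuous.

For $\mu>0$, $\varepsilon<1/2$, and $\psi\in\Psi_\varepsilon$, the Neyman–Pearson lemma gives $E_{\mu,r}(1-\psi)\le\Phi(\mu/r-t(\varepsilon))$. Thus

$$E_{\mu,r}[U\psi]\ge\mu-\{(1+\mu^2)\Phi(\mu/r-t(\varepsilon))\}^{1/2}.$$

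Take $\mu=(1-\delta)rt(\varepsilon)$, and let first $\varepsilon\to0$ and then $\delta\to0$. Together with $b_r\le rb$, this proves the equivalence in (8), and hence $\varepsilon^*(r)>0$.

Next take $\psi=1-\mathbf 1(U>0,T>0)$. Then

$$E_{\mu,r}[U\psi]\le E_{\mu,r}[U\mathbf 1(T\le0)]=E_{\mu,r}[T\mathbf 1(T\le0)]\le0.$$

Hence $\varepsilon^*(r)\le Q_{0,r}(U>0,T>0)=1/4+\arcsin(r)/(2\pi)$.

Finally, $\Psi_\varepsilon$ is convex and weak-star compact in $L^\infty(Q_{0,r})$. Each map $\psi\mapsto E_{\mu,r}[U\psi]$ is linear and weak-star continuous. Their supremum is lower semicontinuous, so the infimum is attained. The minimax theorem of Fan (1953) permits interchanging minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in one argument and concave in the other. This gives (C.2). ■

**Proof of Theorem 5, part 1.** We use local asymptotic normality in the following form (Hájek and Šidák, 1967, Ch. VI; Koul and Wang, 1984, Theorem 2.1 and Remark 1). If $u$ runs through unit vectors with $\max_i|u_i|\to0$, then for each fixed $\mu$,

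$$\sum_i\log\frac{f(e_i-\mu u_i)}{f(e_i)}=\mu\sum_iu_i\chi_0(e_i)-\frac{\mu^2J}{2}+o_P(1). \tag{C.3}$$

Fix $\delta>0$, and choose $\Pi$ for which the minimum in (C.2) is at least $b_r(\varepsilon)-\delta$. Consider parameters with $X\theta=\sum_l\gamma_lu_l$, and average over independent $\gamma_l\sim\Pi$. By (2), the maximal bias is at least $\|\rho\|_1\iota_n$, where

$$\iota_n=\inf\int E_{\gamma_j=\mu,\,\gamma_{-j}}[Z_jd_j]\,\Pi(d\mu).$$

The infimum is over $j$, the other coordinates $\gamma_{-j}$, and all procedures satisfying the level condition at the parameters just described. It suffices to prove $\liminf\iota_n\ge b_r(\varepsilon)-\delta$.

Pass to a subsequence realizing the lower limit. Choose $j$, $\gamma_{-j}$, and a procedure within $1/n$ of the infimum. The vector $y^\circ=y-\sum_{l\ne j}\gamma_lu_l$ is distributed as $\mu u_j+e$, and $Z_j=u_j'y^\circ$. Put $T_n=J^{-1}\sum_iu_{ji}\chi_0(y_i^\circ)$.

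At $\mu=0$, the Lindeberg central limit theorem shows that $(Z_j,T_n)$ converges in law to $Q_{0,r}$. Along a further subsequence, $(Z_j,T_n,d_j)$ converges in law to some $(U,T,d)$. The level condition implies that $\psi=E[d\mid U,T]$ belongs to $\Psi_\varepsilon$.

By (C.3), the likelihood ratio for $\mu$ converges jointly with this triple to (C.1). By Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6), the triple also converges under $\mu$, and its limit law has density (C.1) with respect to the limit law under zero. The variables $Z_jd_j$ are uniformly integrable because $EZ_j^2=1+\mu^2$. Hence $E[Z_jd_j]\to E_{\mu,r}[U\psi]$ for each of the finitely many $\mu$ in the support of $\Pi$. The choice of $\Pi$ completes the proof. ■

**Proof of Theorem 5, part 2.** If $r=1$, apply Theorem 1. Let $r<1$, and write $\bar b=b_r(\varepsilon')$.

*Step 1: A smooth test.* We construct a function $\psi:\mathbb R^2\to[0,1]$ with bounded derivatives of all orders, vanishing when its first argument is large in absolute value, such that for all $r'$ sufficiently near $r$,

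$$E_{0,r'}\psi>1-\varepsilon,\qquad\sup_\mu E_{\mu,r'}[U\psi]\le\bar b. \tag{C.4}$$

Let $\psi_0\in\Psi_{\varepsilon'}$ attain $\bar b$, and put

$$\psi_1(z,\tau)=\mathbf 1(z\le0)+(1-\delta)\psi_0(z,\tau)\mathbf 1(0<z<L,\ |\tau|<L).$$

Fix $\delta>0$ small and $L$ large so that $E_{0,r}\psi_1>1-\varepsilon$. Pointwise, $U\psi_1\le(1-\delta)U\psi_0-\delta U^-$. Therefore

$$E_{\mu,r}[U\psi_1]\le\bar b-\delta E_{\mu,r}U^-. \tag{C.5}$$

The function $\psi_1$ is an almost everywhere limit of functions $\psi(z,\tau)=\psi_2(z)+\psi_3(z,\tau)$ of the following kind. Both summands are smooth and take values in $[0,1]$. The first has compact support in $(-\infty,0)$ and equals one on $[-2,-1]$. The second has compact support in $(0,L)\times(-L,L)$. Every such $\psi$ satisfies

$$E_{\mu,r'}[U\psi]\le L\min\{\Phi(\mu),\Phi((L-\mu)/r')\}-\{\Phi(-1-\mu)-\Phi(-2-\mu)\}.$$

By comparison of normal tails, there is $\mu_0$, depending only on $L$ and $r$, such that the right side is negative whenever $|\mu|>\mu_0$ and $0<r'\le(1+r)/2$.

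On $|\mu|\le\mu_0$, the slack in (C.5) is bounded away from zero. By dominated convergence, which is uniform on this interval, some approximant satisfies

$$E_{0,r}\psi>1-\varepsilon,\qquad\max_{|\mu|\le\mu_0}E_{\mu,r}[U\psi]<\bar b.$$

These strict inequalities persist for $r'$ near $r$, which proves (C.4).

*Step 2: Nearly efficient statistics.* We use a linearization in the spirit of Huber (1973). Approximate $\chi_0$ in $L^2(f)$ by a function $\chi$ that is a smooth compactly supported function minus its mean under $f$. Put

$$\zeta(z)=\chi(z)-zE\chi'(e_1),\qquad c=\frac{E[e_1\zeta(e_1)]}{E\zeta(e_1)^2},\qquad r'^2=E(e_1-c\zeta(e_1))^2.$$

As $\chi\to\chi_0$, we have $E\chi'(e_1)=E[\chi(e_1)\chi_0(e_1)]\to J$. Thus $E[e_1\zeta(e_1)]\to1-J$, $E\zeta(e_1)^2\to J(J-1)$, and $r'^2\to1/J$. Fix $\chi$ so that (C.4) holds for this $r'$. From now on, $C$ denotes constants that do not depend on $n$, $j$, $\theta$, or the number $K$ chosen below.

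Let $\hat e=e-He$ be the vector of least-squares residuals. Define

$$\hat T_j=Z_j-c\sum_iu_{ji}\chi(\hat e_i),\qquad T_j=Z_j-c\sum_iu_{ji}\zeta(e_i).$$

The first of these is observable. Let $\Gamma$ be the diagonal matrix with entries $\chi'(e_i)-E\chi'(e_1)$. Taylor's formula and $Hu_j=u_j$ give

$$|\hat T_j-T_j|\le C\|H\Gamma u_j\|_2\|He\|_2+C\sum_i|u_{ji}|(He)_i^2.$$

Here $E\|H\Gamma u_j\|_2^2\le C\sum_iH_{ii}u_{ji}^2\le C\eta$ and $E\|He\|_2^2=k+1$. The last sum has expectation $\sum_i|u_{ji}|H_{ii}\le\sqrt{(k+1)\eta}$. Consequently,

$$E_\theta|\hat T_j-T_j|\le C\sqrt{k\eta}. \tag{C.6}$$

By (O), the pairs $(Z_j,T_j)$ have the same means and covariances as independent pairs with laws $Q_{\gamma_j,r'}$. Consider a bounded function of one or two such pairs with bounded derivatives up to order three. Replace the independent summands indexed by $i$, one at a time, by normal vectors with the same covariance, as in Lindeberg's method. Third-order Taylor expansion bounds the total change in expectation by

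$$C\sum_i(|u_{ji}|^3+|u_{li}|^3)\le C\sqrt\eta, \tag{C.7}$$

uniformly in $\theta$ and in the indices $j,l$ of the pairs.

*Step 3: Two candidate sums.* Put $\psi_\pm(z,\tau)=\psi(\pm z,\pm\tau)$, and define

$$A_\pm=\sum_j\rho_jZ_j\psi_\pm(Z_j,\hat T_j),\qquad\bar A_\pm=\sum_j\rho_jE_{\gamma_j,r'}[U\psi_\pm].$$

By (C.4) and symmetry, $\bar A_+\le\bar b\|\rho\|_1$ and $\bar A_-\ge-\bar b\|\rho\|_1$.

The functions $z\psi_\pm(z,\tau)$ and their derivatives are bounded. By (C.6), replacing $\hat T_j$ by $T_j$ changes $A_\pm$ by at most $C\|\rho\|_1\sqrt{k\eta}$ in $L^1$. After this replacement, (C.7) shows that the mean differs from $\bar A_\pm$ by at most $C\|\rho\|_1\sqrt\eta$. Applied to products of two summands, (C.7) bounds the variance by $C(1+\|\rho\|_1^2\sqrt\eta)$. Since $\|\rho\|_1\le\sqrt k$ and $k\sqrt\eta\to0$,

$$\sup_\theta E_\theta|A_\pm-\bar A_\pm|\le C. \tag{C.8}$$

*Step 4: Balancing.* For $K>0$, define

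$$w=w(A_+,A_-)=\frac{\max(A_-,K)}{\max(A_-,K)+\max(-A_+,K)}.$$

This function is $1/(2K)$-Lipschitz in each argument. Direct calculation gives

$$wA_++(1-w)A_-=w\max(A_++K,0)+(1-w)\min(A_--K,0).$$

Hence

$$|wA_++(1-w)A_-|\le\bar b\|\rho\|_1+K+|A_+-\bar A_+|+|A_--\bar A_-|. \tag{C.9}$$

Given the data, draw independent Bernoulli variables $d_j^\circ$ with success probabilities $w\psi_+(Z_j,\hat T_j)+(1-w)\psi_-(Z_j,\hat T_j)$. Put $\Delta^\circ=\sum_j\rho_jZ_jd_j^\circ$. If $|\Delta^\circ|\le\bar b\|\rho\|_1+2K$, set $d_j=d_j^\circ$ for all $j$. Otherwise retain every control. By construction,

$$|\Delta|\le\bar b\|\rho\|_1+2K. \tag{C.10}$$

It remains to check the level. Given the data, $\Delta^\circ$ has mean $wA_++(1-w)A_-$ and variance at most $C\|\rho\|_2^2$. By (C.8), (C.9), and Markov's inequality, the $d_j^\circ$ are overruled with probability at most $C/K$. The Lipschitz bound and (C.8) also give $E_\theta|w-w(\bar A_+,\bar A_-)|\le C/K$, where $w(\bar A_+,\bar A_-)$ is nonrandom.

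By symmetry $E_{0,r'}\psi_+=E_{0,r'}\psi_-$. If $\gamma_j=0$, (C.6) and (C.7) therefore yield

$$P_\theta(d_j=1)\ge E_{0,r'}\psi-C\sqrt{k\eta}-C/K.$$

By (C.4), we can fix $K$ so that the right side is at least $1-\varepsilon$ for all large $n$. Then (2) and (C.10) give $M(\varepsilon)\le\bar b\|\rho\|_1+2K+1$, which proves part 2.

The final assertions of the theorem follow from parts 1 and 2, the continuity of $b_r$, and the definition of $\varepsilon^*(r)$. ■
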